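# Sketched Gradient Correction: A Fifth-Root Law for Communication Latency in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated network has two separate limits: it can start one averaging of a $d$-dimensional vector every $K$ time units, and each average arrives $D\ge K$ time units later. Delayed Gradient Averaging rests on the belief that a small $K$ stays valuable when $D$ is large. We determine how valuable it is for linear models on arbitrarily heterogeneous data. With features of norm at most one, regularization $1/\kappa$ and at least polylogarithmically many clients, the optimal communication time for solving logistic or ridge regression to high accuracy is

$$\tilde\Theta\Big(D+D^{4/5}K^{1/5}(\kappa^2/d)^{1/5}\Big)$$

whenever $d^3\ge\kappa(D/K)^2$. Accelerated gradient averaging takes time $\tilde O(D\sqrt\kappa)$. The upper bound holds for every smooth convex loss and is attained by **S**ketched **G**radient **C**orrection (SGC). The lower bound holds for all randomized protocols, with arbitrary messages and unlimited local computation. Its proof turns a protocol into rounds of matrix-vector queries and tracks a resolvent martingale.

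## 1 Introduction

Federated learning fits one model to data held by many clients [1]. The clients are far apart, so every exchange involves a wait that compression cannot remove. A slow link need not be a narrow one, however. While one average is travelling, the network can carry many more.

Zhu, Lin, Lu, Lin and Han [2] separated these two resources. Their Delayed Gradient Averaging (DGA) starts an averaging every $K$ steps and uses the result $D$ steps later. On non-i.i.d. data they observed that increasing $D$ costs much less accuracy than increasing $K$, and they credited the retained communication frequency. Their theorem does not explain this, since its staleness term depends only on $K+D$. Standard lower bounds point the other way: on general smooth convex objectives, gradient-based methods cannot save sequential exchanges by sending more in each one [3, 4]. At a fixed latency, how much faster can one train by averaging more often?

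We answer this question for regularized linear models. The contributions are as follows.

- We give an algorithm whose time grows like $D^{4/5}K^{1/5}$ until it reaches the floor of one latency period. It assumes no similarity between clients (Theorem 2.3).
- We prove that any protocol with $R$ rounds must send $\tilde\Omega(\min\{d^2,\kappa^2/R^4\})$ bits, for both ridge and logistic regression (Theorem 3.2).
- Together these show that keeping $D/K$ averages in flight is worth a factor $(D/K)^{1/5}$, up to logarithms. For ridge regression we obtain the optimal time in every dimension (Corollary 3.2.1).

## 2 Sketched Gradient Correction

### 2.1 Problem Setting, Preliminaries and Related Works

Client $i$ holds a finite nonempty list of examples $(a,y)$, with feature $a\in\mathbb R^d$ and label $y$. The objective is

$$f(w)=g(w)+\frac{\|w\|^2}{2\kappa},\qquad g(w)=\frac1N\sum_{i=1}^N\mathbb E_{(a,y)\sim\text{client }i}\,\phi(\langle a,w\rangle,y),$$

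where $\kappa\ge1$. An *$\epsilon$-minimizer*, for $0<\epsilon<1/2$, is a point with $f(w)\le\min f+\epsilon$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\Lambda=\ln(2N\kappa d/\epsilon)$.

**Communication cost.** At times $0,K,2K,\dots$ each client submits $d$ words, that is, integers of a fixed bit length. Their exact coordinatewise sum reaches all clients $D$ time units later. A submission may be any function of the client's data, shared randomness and the sums received so far. At a fixed time $T$, a designated client outputs a model.

As in [2], latency dominates, so $K\le D$. Local computation is not charged. Longer numbers are split over several words. A client can *publish* a number by writing it in a coordinate where all others write zero.

**Existing algorithms.** Accelerated gradient descent and ProxSkip [5] use $\tilde O(\sqrt\kappa)$ sequential averagings. A machine holding a representative sample can do better [6, 7, 8], but with heterogeneous clients that sample must first be moved. For the squared loss, a rank-$s$ preconditioner [9] costs $s$ vectors and leaves $\tilde O(\sqrt{\kappa/s})$ iterations. The best $s$ gives time $\tilde O(D+D^{2/3}(K\kappa)^{1/3})$. For $K=D$ this is the $\kappa^{1/3}$ rate of [10].

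**Existing lower bounds.** Arjevani and Shamir [3] prove multi-round bounds under a span assumption, and an unconditional $\Omega(d^2)$-bit bound for one round. They ask for assumption-free bounds with many rounds. The total bit cost of regression is studied in [11, 12]. Bounds for matrix-vector queries [13, 14] do not cover clients that compute freely on their own data. The distinction matters here, because SGC uses messages that are not gradients.

### 2.2 A step-by-step walk through Sketched Gradient Correction

SGC spends the spare frequency on one initial burst of $\tilde O(s^2)$ numbers, where $s\in[1,\kappa]$ is a parameter. The burst describes $\tilde O(s)$ random examples, each compressed to $\tilde O(s)$ coordinates. It lowers the effective condition number from $\kappa$ to $\kappa/s$ for the whole run. Put

$$\lambda=\frac1s+\frac1\kappa,\qquad q=\lceil12s\rceil,\qquad\theta=\sqrt{\frac{s}{s+\kappa}}.$$

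**1. Reduce to easier problems.** The accelerated proximal point method [15] needs $\tilde O(\sqrt{\kappa/s})$ evaluations of

$$\operatorname{prox}(c)=\arg\min_w\Big\{h_c(w):=f(w)+\frac{\|w-c\|^2}{2s}\Big\}.$$

**2. Correct a sampled gradient.** Draw a batch of $q$ independent examples, each by choosing a uniform client and then a uniform local example. Let $A\in\mathbb R^{q\times d}$ be its feature matrix and $\hat g$ its average loss. From the current point $w$, move to

$$w_+=\arg\min_x\Big\{\hat g(x)+\frac\lambda2\|x-c'\|^2\Big\},\qquad c'=\frac{c}{s\lambda}-\frac{\nabla g(w)-\nabla\hat g(w)}{\lambda}.\tag{1}$$

This minimizes $h_c$ with $\nabla g(x)$ replaced by $\nabla\hat g(x)-\nabla\hat g(w)+\nabla g(w)$. Computing $c'$ takes one averaging.

**3. Solve the batch problem from a sketch.** Let $\Pi\in\mathbb R^{p\times d}$ have independent $\mathcal N(0,1/p)$ entries, and define

$$\Gamma=I+\frac{AA^\top}{\lambda q},\qquad\tilde\Gamma=I+\frac{A\Pi^\top\Pi A^\top}{\lambda q},\qquad w(\alpha)=c'-\frac{A^\top\alpha}{\lambda q}.$$

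Let $\chi(\alpha)=\sum_j\big(\phi^*(\alpha_j,y_j)-\alpha_j^2/2\big)$, where $\phi^*$ is the conjugate in the first argument. After the burst, everyone knows $\tilde\Gamma$ and $\chi$. The clients iterate

$$\alpha\leftarrow\arg\min_\beta\Big\{\chi(\beta)+\langle\alpha-Aw(\alpha),\beta\rangle+\tfrac12\|\beta-\alpha\|_{\tilde\Gamma}^2\Big\}.\tag{2}$$

One averaging produces $w(\alpha)$, and a second publishes the $q$ predictions $Aw(\alpha)$.

**4. Reuse the burst.** Sending new batches for every proximal step would only give the exponent $1/4$ in place of $1/5$. Reuse is delicate, because later iterates could depend on the batches. We round each proximal point to a randomly shifted grid. With high probability, the rounded sequence equals one that does not depend on the batches at all.

> **Algorithm 1** Sketched Gradient Correction (SGC)
>
> 1. Draw $J$ independent batches and $\Pi$. The owners publish $(\Pi a,y)$ for every sampled example.
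> 2. Set $x_{-1}=x_0=0$. For $r=0,\dots,R-1$:
>    - Set $c_r=x_r+\frac{1-\theta}{1+\theta}(x_r-x_{r-1})$ and $w=0$.
>    - For each batch in turn, compute $c'$ from (1) with $c=c_r$, apply (2) $J'$ times from $\alpha=0$, and set $w=w(\alpha)$.
>    - Let $x_{r+1}$ be $w$ rounded to a cubic grid of mesh $\gamma$ with a fresh, shared, uniform shift.
> 3. Return $x_R$.

### 2.3 Theoretical Analysis

**Assumption 1** (Smooth linear model). *All features satisfy $\|a\|\le1$, and each label fits in $O(1)$ words. The loss $\phi(\cdot,y)$ is convex with $1$-Lipschitz derivative, and $|\phi'(0,y)|\le1$.*

This covers the squared loss $\frac12(z-y)^2$ with $|y|\le1$ and the logistic loss $\ln(1+e^{-yz})$ with $y=\pm1$. The first lemma shows that $O(s)$ examples suffice, and the second that $\tilde O(s)$ coordinates per example suffice.

**Lemma 2.1** (Correction). *If $c$ and $w$ are independent of the batch, then*

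$$\mathbb E[h_c(w_+)-\min h_c\mid c,w]\le\tfrac12\big(h_c(w)-\min h_c\big).$$

**Lemma 2.2** (Sketch). *Let $\tau\ge1$ and $p\ge C(s+\tau)$, for a universal constant $C$. With probability at least $1-e^{-\tau}$, we have $\frac34\Gamma\preceq\tilde\Gamma\preceq\frac54\Gamma$. Whenever $\frac23\Gamma\preceq\tilde\Gamma\preceq\frac43\Gamma$, the map (2) is a $\frac12$-contraction in $\|\cdot\|_{\tilde\Gamma}$ for every $c'$, and its fixed point satisfies $w(\alpha)=w_+$.*

**Theorem 2.3.** *Under Assumption 1, for every $s\in[1,\kappa]$, SGC can be tuned to return an $\epsilon$-minimizer with probability at least $0.9$ in time*

$$\tilde O\Big(\frac{Ks^2}{d}+D\sqrt{\frac\kappa s}\Big).$$

The proofs, including finite precision, are in Appendix A.1. Choosing $s=\min\{\kappa,\ \kappa^{1/5}(dD/K)^{2/5}\}$ gives the following.

**Corollary 2.3.1.** *SGC runs in time $\tilde O(T_\star)$, where*

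$$T_\star=D+D^{4/5}K^{1/5}(\kappa^2/d)^{1/5}.$$

**Comparison with DGA and SVRG.** The correction in (1) has the form used in SVRG [16], DANE [6] and DGA. DGA corrects a client's own gradient, which can be arbitrarily unrepresentative. SGC corrects a batch drawn across all clients, and uses the spare frequency to make its geometry public.

**Comparison with sketching methods.** Step 3 is a form of iterative dual random projection [17]. Wang et al. [18] reduce both the sample size and the dimension for least squares, and for that loss the upper bound can be assembled from these known tools. General losses also need Step 4. Reusing samples across accurately solved subproblems is an idea of Jin, Karmarkar, Sidford and Wang [19], and the rounding device goes back to Saks and Zhou [20].

**What SGC reveals.** The burst exposes random projections and labels of $\tilde O(s)$ examples. We make no privacy claim. The lower bound below applies to private and non-private protocols alike.

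## 3 Optimality

### 3.1 Lower Bound

In a *blackboard protocol*, the players write public messages of predetermined lengths in rounds. Each message depends on the writer's input and on earlier rounds. The main technical result is that anything short of nearly a whole matrix leaves a linear system sequential.

**Theorem 3.1.** *Let $\delta=10^{-5}$. There are universal constants $c_1,C_1,n_0>0$ such that the following holds. Let $n\ge n_0$, $k\le n^2$ and $\rho=1-1/k$. Let $L\ge C_1\ln^2n$ be even, and let $v\in\mathbb C^n$ be a unit vector. Players $1,\dots,L$ hold independent Haar unitary $n\times n$ matrices $U_1,\dots,U_L$. Put $W=U_L\cdots U_1$.*

*If a deterministic blackboard protocol uses $1\le R\le\delta k$ rounds and $B\le c_1n^2/\ln^3n$ bits, then every function $\hat u$ of its transcript satisfies*

$$\Pr\Big[\|(I-\rho W)\hat u-v\|^2<\frac1{24k}\Big]\le\frac14.$$

The bit budget does not shrink as $k$ grows, and this is what makes the exponent tight. A direct analogue of pointer chasing [21], with a fresh matrix for each round, would suggest only the exponent $1/6$. Here the same few matrices must stay hard for all $R$ rounds.

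The proof is in Appendix A.2. Whenever the transcript biases a player's matrix, we expose that matrix on a few vectors, which uses up information. Once no large bias remains, the product of many players' matrices has almost exactly Haar moments. This adapts the density-restoring idea of lifting theorems [22] and the amplification of approximate designs by composition [23]. We then show that the resolvent of the exposed part of $W$ is nearly a martingale, whose variance grows too slowly to reach the solution.

**Theorem 3.2.** *Consider the squared or the logistic loss. Let $\epsilon\le1/(100\kappa)$ and $N\ge C\ln^2(2d)$, for a universal constant $C$. Suppose a randomized protocol lets a designated client output an $\epsilon$-minimizer with probability at least $2/3$ on every input.*

*(a) If it is a blackboard protocol with $R\ge1$ rounds and $B\ge R$ bits, then $B=\tilde\Omega(\min\{d^2,\kappa^2/R^4\})$.*

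*(b) In the model of Section 2.1, its time is $\tilde\Omega(\min\{T_\star,\ D+Kd\})$.*

Ridge regression can also be solved in time $\tilde O(D+Kd)$ by averaging the normal equations. Moreover, $T_\star\le D+Kd$ exactly when $d^3\ge\kappa(D/K)^2$. Combining these facts with Corollary 2.3.1 gives the law.

**Corollary 3.2.1** (Fifth-root law). *For $N$ and $\epsilon$ as in Theorem 3.2, the optimal time for ridge regression is $\tilde\Theta(\min\{T_\star,D+Kd\})$. If $d^3\ge\kappa(D/K)^2$, the optimal time for both ridge and logistic regression is $\tilde\Theta(T_\star)$.*

### 3.2 Speedup Comparison

Table 1: Communication time, omitting logarithms and an additive $D$.

| Method | Losses | Time | At $d=\kappa$, $K=D$ |
|---|---|---|---|
| Accelerated gradient, ProxSkip [5] | smooth | $D\kappa^{1/2}$ | $D\kappa^{1/2}$ |
| Low-rank preconditioning [9, 10] | squared | $D^{2/3}(K\kappa)^{1/3}$ | $D\kappa^{1/3}$ |
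| Normal equations | squared | $Kd$ | $D\kappa$ |
| **SGC** | smooth | $D^{4/5}(K\kappa^2/d)^{1/5}$ | $D\kappa^{1/5}$ |
| **Lower bound** | squared, logistic | minimum of the two rows above | $D\kappa^{1/5}$ |

Let $b=dD/K$ be the number of words in flight. In the range of the law, the optimal number of latency periods is $\tilde\Theta(1+(\kappa^2/b)^{1/5})$. A method that waits for each averaged vector before sending the next, as FedAvg does, has $b=d$. Pipelining beats every such method by $(D/K)^{1/5}$, up to logarithms, until $b$ reaches $\kappa^2$.

## 4 Conclusion

For linear models, communication frequency provably compensates for latency, at a fifth-root rate that no protocol can improve. The results concern worst-case data and communication time. The logarithmic factors are not optimized, and we report no experiments. We do not settle the regime $K>D$, logistic regression with $d^3<\kappa(D/K)^2$, or the lower bound for a constant number of clients.

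## References

[1] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[2] L. Zhu, H. Lin, Y. Lu, Y. Lin, S. Han. Delayed gradient averaging: Tolerate the communication latency in federated learning. *NeurIPS*, 2021.

[3] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.

[4] B. Woodworth et al. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

[5] K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.

[6] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

[7] J. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*, 2017.

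[8] H. Hendrikx et al. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.

[9] Z. Frangella, J. Tropp, M. Udell. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.*, 2023.

[10] Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint, 2023.

[11] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. *SODA*, 2020.

[12] M. Ghadiri et al. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

[13] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[14] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[15] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NIPS*, 2015.

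[16] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[17] L. Zhang et al. Recovering the optimal solution by dual random projection. *COLT*, 2013.

[18] J. Wang, J. Lee, M. Mahdavi, M. Kolar, N. Srebro. Sketching meets random projection in the dual. *Electron. J. Stat.*, 2017.

[19] Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Reusing samples in variance reduction. Preprint, 2025.

[20] M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J. Comput. Syst. Sci.*, 1999.

[21] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

[22] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[23] A. Harrow, R. Low. Efficient quantum tensor product expanders and $k$-designs. *RANDOM*, 2009.

[24] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.

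[25] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.

[26] A. d'Aspremont, D. Scieur, A. Taylor. Acceleration methods. *Found. Trends Optim.*, 2021.

[27] E. Meckes, M. Meckes. Spectral measures of powers of random matrices. *Electron. Commun. Probab.*, 2013.

## A Supplementary material

### A.1 Convergence analysis of SGC

*Proof of Lemma 2.1.* We use a leave-one-out stability argument in the style of [24]. Let $w_\star=\operatorname{prox}(c)$. For the loss $\ell_j$ of the $j$-th sampled example, define

$$V_j(x)=\ell_j(x)-\ell_j(w_\star)-\langle\nabla\ell_j(w_\star),x-w_\star\rangle.$$

Put $V=\mathbb EV_j$ and $\hat V=\frac1q\sum_jV_j$. Then $h_c(x)-\min h_c=V(x)+\frac\lambda2\|x-w_\star\|^2$. Each $V_j$ is nonnegative and $1$-smooth, so

$$\|\nabla V_j\|^2\le2V_j,\qquad V_j(x)\le2V_j(x')+\|x-x'\|^2.\tag{3}$$

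The same holds for $V$.

Let $\zeta_j=\nabla V(w)-\nabla V_j(w)$. These vectors are independent and centered, with $\mathbb E\|\zeta_j\|^2\le2V(w)$. Up to a constant, the objective in (1) equals

$$\frac1q\sum_j\big(V_j(x)+\langle\zeta_j,x-w_\star\rangle\big)+\frac\lambda2\|x-w_\star\|^2.\tag{4}$$

This function is $\lambda$-strongly convex and vanishes at $w_\star$. With $\zeta=\frac1q\sum_j\zeta_j$, it follows that $\hat V(w_+)+\lambda\|w_+-w_\star\|^2\le\|\zeta\|\,\|w_+-w_\star\|$. Since $\lambda q\ge12$,

$$\mathbb E\Big[\hat V(w_+)+\frac\lambda2\|w_+-w_\star\|^2\Big]\le\frac{\mathbb E\|\zeta\|^2}{2\lambda}\le\frac{V(w)}{12}.\tag{5}$$

Let $w_-$ minimize (4) with the summand $j=1$ deleted. Strong convexity gives $\|w_+-w_-\|\le\|\nabla V_1(w_+)+\zeta_1\|/(\lambda q)$. By symmetry and (5), $\mathbb EV_1(w_+)=\mathbb E\hat V(w_+)\le V(w)$. Hence $\mathbb E\|w_+-w_-\|^2\le8V(w)/144=V(w)/18$.

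Since $w_-$ is independent of the first example, $\mathbb EV(w_-)=\mathbb EV_1(w_-)$. Applying (3) twice gives

$$\mathbb EV(w_+)\le4\,\mathbb E\hat V(w_+)+3\,\mathbb E\|w_+-w_-\|^2.$$

With (5), the expected gap at $w_+$ is at most $V(w)/3+V(w)/6=V(w)/2$. □

*Proof of Lemma 2.2.* We use the following result of [25]. Suppose $\|\Sigma\|\le1$, $\operatorname{tr}\Sigma\le s$ and $p\ge s+\tau$. Then, with probability at least $1-e^{-\tau}$, the empirical covariance of $p$ independent $\mathcal N(0,\Sigma)$ vectors is within $O(\sqrt{(s+\tau)/p})$ of $\Sigma$ in operator norm.

Apply this to $\Sigma=EE^\top$, where $E=\Gamma^{-1/2}A/\sqrt{\lambda q}$. Here $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le1/\lambda\le s$. The first claim follows because $\Gamma^{-1/2}\tilde\Gamma\Gamma^{-1/2}-I=E\Pi^\top\Pi E^\top-\Sigma$.

The function $\chi$ is convex because $\phi$ is convex and $1$-smooth. The optimality conditions for (1) are $w_+=w(\alpha)$ and $Aw_+\in\alpha+\partial\chi(\alpha)$. These say that $\alpha$ is a fixed point of (2).

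Since $\alpha-Aw(\alpha)=\Gamma\alpha-Ac'$, the map (2) is an affine map with linear part $I-\tilde\Gamma^{-1}\Gamma$, followed by the proximal map of $\chi$ in the $\tilde\Gamma$-norm. In that norm the first has Lipschitz constant at most $1/2$, and the second is nonexpansive. □

*Proof of Theorem 2.3.* **The ideal run.** First replace the inner loop by the exact value $\operatorname{prox}(c_r)$, keeping the rounding. This run is independent of the batches and of $\Pi$.

The envelope $\Phi(c)=\min h_c$ is $1/s$-smooth and $\sigma$-strongly convex, with $\sigma=1/(s+\kappa)$. It has the same minimizer $w^*$ as $f$, and $\|w^*\|\le\kappa$. Also $\operatorname{prox}(c)=c-s\nabla\Phi(c)$. So the ideal run is Nesterov's constant-momentum method on $\Phi$, perturbed by rounding. Define

$$\mathcal E_r=\Phi(x_r)-\min\Phi+\frac\sigma2\Big\|x_{r-1}+\frac{x_r-x_{r-1}}\theta-w^*\Big\|^2.$$

From any state, an unperturbed step gives $\mathcal E_{r+1}\le(1-\theta)\mathcal E_r$ [26, Chapter 4]. Moving $x_{r+1}$ by a vector $e$ changes the square root of each of the two terms of $\mathcal E_{r+1}$ by at most $\|e\|/\sqrt{2s}$. Since $\mathcal E_0\le\kappa^2$,

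$$\sqrt{\mathcal E_r}\le(1-\theta)^{r/2}\kappa+2\gamma\sqrt d/\theta.$$

As $f$ is $2$-smooth, $f(x_r)-\min f\le\|x_r-w^*\|^2\le4\kappa\mathcal E_r$. Thus suitable $R=O(\Lambda\sqrt{\kappa/s})$ and $\gamma=e^{-O(\Lambda)}$ make $x_R$ an $\epsilon$-minimizer. All centers satisfy $\|c_r\|\le e^{O(\Lambda)}$.

**One inner loop.** Let $\gamma'=\gamma/(40R\sqrt d)$, and fix a center of the ideal run. By Lemma 2.1, strong convexity and Markov's inequality, $J=O(\Lambda)$ exact steps of (1) end within $\gamma'/2$ of $\operatorname{prox}(c_r)$, except with probability $1/(40R)$.

Take $p=O(s+\Lambda)$. Except with probability $1/40$, the first conclusion of Lemma 2.2 holds for all batches. The hypothesis of its second part then survives rounding the sketches to $O(\Lambda)$ bits.

The map $w\mapsto w_+$ is $2s$-Lipschitz. Over $J$ steps, all iterates, dual solutions and error amplification factors are therefore at most $e^{O(\Lambda^2)}$. So $J'=O(\Lambda^2)$ applications of (2) per batch change the final point by at most $\gamma'/4$.

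The inner loop consists of $O(\Lambda^3)$ maps, each $e^{O(\Lambda)}$-Lipschitz in its state and in the sums received. Sending numbers with $O(\Lambda^4)$ bits adds at most another $\gamma'/4$.

**Reuse.** Two points at distance at most $\gamma'$ are rounded differently by an independently shifted grid with probability at most $\sqrt d\,\gamma'/\gamma=1/(40R)$. Take a union bound over the ideal centers. With probability at least $1-3/40$, the inner loop applied to each ideal $c_r$ rounds to the ideal $x_{r+1}$. On this event the real and ideal runs coincide, by induction on $r$.

**Time.** The burst has $\tilde O(s^2)$ words and takes time $\tilde O(D+Ks^2/d)$. If $s\le d$, each of the $\tilde O(\sqrt{\kappa/s})$ later exchanges has $\tilde O(d)$ words and takes time $\tilde O(D)$.

If $s>d$, use $\Pi=I$ and publish the examples with $O(\Lambda^4)$ bits per entry. The burst still has $\tilde O(s^2)$ words, and (2) then needs no communication. □

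### A.2 Proof of Theorem 3.1

Throughout, $n$ is sufficiently large. Put $\ell=L/2$ and $t=4\lceil20\log_2n\rceil$. Split the players into two halves, with products $W_1=U_\ell\cdots U_1$ and $W_2=U_L\cdots U_{\ell+1}$.

**Exposures.** For the analysis, we add public announcements to the protocol. The original messages and the output ignore them.

For each $i$ we maintain a public subspace $S_i$, initially zero, on which $U_i$ is publicly known. In an *exposure*, player $i$ announces either $U_i$ on a public subspace of $S_i^\perp$, or $U_i^{-1}$ on a public subspace of $(U_iS_i)^\perp$. The space $S_i$ grows accordingly.

Every message and exposure is a function of the public history and one player's input. The inputs therefore stay independent given the public history, and each action changes only the acting player's conditional law.

Let $\nu_i$ be the conditional law of $U_i$. Let $\mathsf H_i$ be the uniform law on the unitaries that agree with $U_i$ on $S_i$. The *deficiency* is

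$$\sum_i\mathrm{KL}(\nu_i\,\|\,\mathsf H_i).$$

It is nonnegative and starts at zero. The chain rule gives two facts:

- A message increases its expectation by at most the length of the message.
- An exposure decreases its expectation by the divergence between the laws of the announcement under $\nu_i$ and under $\mathsf H_i$.

**Cleaning.** A *test* for player $i$ is a function

$$F(U)=\varphi(UP_{S_i^\perp}x_1,\dots,UP_{S_i^\perp}x_j),\qquad j\le t,$$

where $\|x_a\|\le1$, and $\varphi$ is a real-valued, real-multilinear form bounded by one on unit vectors. Here $P_X$ denotes the orthogonal projection onto $X$.

A player is *clean* if $|\mathbb E_{\nu_i}F-\mathbb E_{\mathsf H_i}F|\le1/2$ for every test. By continuity it suffices to check a countable dense family, so a violated test can be chosen measurably. A set of consecutive players is *aligned* if $S_{i+1}=U_iS_i$ throughout it.

To *clean* an aligned half, repeat the following step while one of its players violates a test. That player exposes its matrix on the span of the vectors $P_{S_i^\perp}x_a$. The other players of the half then restore alignment, one at a time, by forward or backward exposures. Each step raises the common dimension by at least one and at most $t$. We *abort* as soon as this dimension exceeds $\delta n$.

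**Phases.** Each round is replaced by two phases, one for each half. In a phase, that half sends its messages and is cleaned. The other half then makes the exposures that align all $L$ players.

Those last exposures do not affect the half that has just spoken. Hence, at the start of every phase, all players are aligned and the half that will stay silent is clean.

**Lemma A.1** (Few exposures). *If $c_1$ is small enough, the probability of aborting is at most $1/20$.*

*Proof.* Haar measure on $U(n')$ satisfies a log-Sobolev inequality with constant $O(1/n')$ in the Frobenius metric [27]. So a $t$-Lipschitz function $F$ satisfies $\ln\mathbb Ee^{z(F-\mathbb EF)}\le C_0z^2t^2/n'$ for all real $z$, with $C_0$ universal.

Tests are $t$-Lipschitz, and before an abort $n'=n-\dim S_i\ge n/2$. A violated test is a function of the announcement it triggers. By the variational formula for relative entropy, that announcement has divergence at least

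$$\sup_z\big(z/2-C_0z^2t^2/n'\big)\ge\frac{n}{32C_0t^2}.$$

The number of actions is bounded and the deficiency is nonnegative. The expected number of cleaning steps is therefore at most $32C_0t^2B/n$. An abort needs more than $\delta n/t$ steps, so Markov's inequality finishes the proof. □

**Lemma A.2** (Mixing). *Condition on a public history in which one half is aligned and clean. Let $X$ be the ordered product of the maps $U_iP_{S_i^\perp}$ over that half. Let $X^0$ be a uniformly random isometry between the same two unexposed spaces, extended by zero. For $j\le t$ and vectors $z_a,z_a'$ of norm at most one,*

$$\Big|\mathbb E\prod_{a\le j}\operatorname{Re}\langle z_a,Xz_a'\rangle-\mathbb E\prod_{a\le j}\operatorname{Re}\langle z_a,X^0z_a'\rangle\Big|\le2^{-\ell}.$$

*Proof.* Give the real tensor space $(\mathbb R^{2n})^{\otimes j}$ the projective norm. Its unit ball is the convex hull of tensor products of unit vectors. Let $\Phi_i$ and $\Phi_i^0$ be the expectations of $(U_iP_{S_i^\perp})^{\otimes j}$ under $\nu_i$ and $\mathsf H_i$. Cleanness says that $\Phi_i-\Phi_i^0$ has operator norm at most $1/2$.

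By independence, $\prod_i\Phi_i=\mathbb EX^{\otimes j}$. If any nonempty set of factors is replaced by the corresponding $\Phi_i^0$, alignment and Haar invariance make the product equal to $\mathbb E(X^0)^{\otimes j}$. Expanding gives

$$\prod_i(\Phi_i-\Phi_i^0)=\mathbb EX^{\otimes j}-\mathbb E(X^0)^{\otimes j}.$$

The left side has norm at most $2^{-\ell}$. □

**Phases as queries.** At the start of a phase, write

$$S=S_1,\qquad\bar W=WP_S,\qquad P=P_{S^\perp},\qquad P'=P_{(WS)^\perp},\qquad n'=n-\dim S.$$

The phase changes $\bar W$ to $\bar W+\Delta$. Here $\Delta=P'\Delta P$ is a partial isometry, whose rank we call $m$.

Condition on the public history just after the speaking half is cleaned, assuming no abort. Let $H$ be a uniformly random isometry from $S^\perp$ to $(WS)^\perp$, extended by zero. There are two cases.

- *Forward.* If the first half spoke, then $\Delta=WP_Q$ for a public subspace $Q\subseteq S^\perp$, and $W_1P_Q$ is public. Put $\Delta^0=HP_Q$.
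- *Backward.* If the second half spoke, then $\Delta=P_QW$ for a public subspace $Q\subseteq(WS)^\perp$, and $P_QW_2$ is public. Put $\Delta^0=P_QH$.

In both cases $\dim Q=m$, and $\Delta$ is the silent half's matrix $X$ multiplied by a public contraction. By Lemma A.2, each monomial of degree at most $t$ in the real coordinates of $\Delta$ has the same expectation as for $\Delta^0$, up to $2^{-\ell}$.

Every polynomial used below has degree at most $t$ and total absolute coefficient sum $n^{O(t)}$. If $C_1$ is large enough, replacing $\Delta$ by $\Delta^0$ changes its expectation by at most $n^{-40}$. We call this *moment transfer*.

**The resolvent.** Define

$$G=(I-\rho\bar W)^{-1},\qquad M=G+G^*-I,\qquad\psi=\langle v,Mv\rangle,\qquad\Psi=\operatorname{tr}M.$$

We have $\|G\|\le k$. Multiplying out gives

$$M=G^*\big(\rho^2P+(1-\rho^2)I\big)G=G\big(\rho^2P'+(1-\rho^2)I\big)G^*.\tag{6}$$

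In particular,

$$G^*PG\preceq M,\qquad GP'G^*\preceq M,\qquad0\preceq M\preceq2kI.\tag{7}$$

The matrix $\Theta=PGP'$ is a contraction. To see this, let $z=P'z$ and $u=Gz$. Then $u=z+\rho\bar Wu$ is an orthogonal sum, so

$$\|Pu\|^2+\|\bar Wu\|^2=\|u\|^2=\|z\|^2+\rho^2\|\bar Wu\|^2.$$

**Lemma A.3** (One phase). *Let $G_+$ and $\psi_+$ be the values after the phase. Under the conditioning above,*

$$\|\mathbb E[G_+-G]\|\le n^{-20},\tag{8}$$

$$\mathbb E\|(G_+-G)v\|^2\le\frac{\psi(4\Psi+32km)}n+n^{-20},\tag{9}$$

$$\mathbb E(\psi_+-\psi)^2\le\frac{32\psi^2m}n+n^{-20}.\tag{10}$$

*Proof.* Put $\Delta_j=\Delta(\Theta\Delta)^{j-1}$ and $Z=\Delta_2$. Since $\Delta G\Delta=\Delta\Theta\Delta$ and $\|\Delta_j\|\le1$, the following resolvent series converges:

$$G_+-G=\sum_{j\ge1}\rho^jG\Delta_jG.\tag{11}$$

Since $\Delta\Delta^*\Delta=\Delta$, we also have $\Delta_{j+1}=Z\Delta^*\Delta_j$.

*The matrix $Z$ is small.* For $\Delta^0$, the norm of $Z$ is $\|P_Q\Theta HP_Q\|$ or $\|P_QH\Theta P_Q\|$. For fixed $z,z'$ of norm at most one,

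$$\Pr\big[|\langle z,Hz'\rangle|>1/8\big]\le e^{-(n'-1)/64}.$$

The unit sphere of $Q$ has a $\frac14$-net of size $9^{2m}$, and $m\le\delta n$. So for $\Delta^0$ we get $\Pr[\|Z\|>1/4]\le9^{4m}e^{-(n'-1)/64}\le e^{-n/200}$.

Apply moment transfer to $\operatorname{tr}(4Z^*Z)^{t/4}$, which has degree $t$. For the actual $\Delta$, Markov's inequality gives

$$\Pr[\|Z\|>1/2]\le n\big(4^{-t/4}+4^{t/4}e^{-n/200}\big)+n^{-40}\le n^{-30}.$$

Call $\{\|Z\|\le1/2\}$ the good event. On it, $\|\Delta_j\|\le2^{1-j}$.

*The mean.* For $\Delta^0$, every term of (11) has mean zero, because the law of $H$ is invariant under multiplication by a complex phase. Moment transfer handles the first $t$ terms, entry by entry. The remainder has norm at most $2k^22^{-t}$ on the good event, and at most $k^3\le n^6$ always. This proves (8).

*The variances.* Let $x=PGv$ and $x'=P'G^*v$. By (7), both have squared norm at most $\psi$, and $\|GP'\|\le\sqrt{2k}$. On the good event, $\|\Delta_jx\|\le2^{1-j}\|\Delta x\|$ for $j\ge1$, and $\|\Delta_jx\|\le2^{2-j}\|Zx\|$ for $j\ge2$. Each $\Delta_jx$ lies in the range of $\Delta$. So (11) gives

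$$\|(G_+-G)v\|\le\|G\Delta x\|+2\sqrt{2k}\,\|Zx\|,\qquad|\psi_+-\psi|\le4\|\Delta^*x'\|\,\|\Delta x\|.\tag{12}$$

For $\Delta^0$, the identity $\mathbb E[Hzz^*H^*]=\|Pz\|^2P'/n'$ and its analogue for $H^*$ yield

$$\mathbb E\|G\Delta x\|^2\le\frac{\psi\Psi}{n'},\qquad\mathbb E\|Zx\|^2\le\frac{\psi m}{n'},\qquad\mathbb E\big[\|\Delta^*x'\|^2\|\Delta x\|^2\big]\le\frac{\psi^2m}{n'}.$$

The first bound uses $\operatorname{tr}(GP'G^*)\le\Psi$. In the forward case, the other two follow from $\|P_Q\Theta\|_F^2\le m$ and $\mathbb E\|\Delta^*x'\|^2\le\psi m/n'$. In the backward case, both follow from $\mathbb E\|\Delta x\|^2\le\psi m/n'$.

Now square (12), transfer these moments, and use $n'\ge n/2$. The complement of the good event contributes $O(k^2n^{-30})$. This proves (9) and (10). □

*Proof of Theorem 3.1.* Initially $G=I$, $\psi=1$ and $\Psi=n$. Freeze $G$ after the first phase that ends with $|\psi-1|>1/2$ or $\Psi>20n$. If an abort comes first, freeze $G$ before that phase's update.

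There are at most $2R\le2n^2$ updates, and their ranks sum to at most $\delta n$. Sum Lemma A.3 over them, using (8) for the drift of $\Psi$ and for the cross terms. The final values satisfy

$$\mathbb E\Psi\le n+o(1),\qquad\mathbb E(\psi-1)^2\le72\delta+o(1),$$

$$\mathbb E\|Gv\|^2\le1+240R+48\delta k+o(1)\le290\delta k.$$

Apply Lemma A.1 and Markov's inequality. Except with probability

$$\tfrac1{20}+\tfrac1{20}+288\delta+2320\delta+o(1)<\tfrac15,$$

there is no abort, $G$ is never frozen, $\psi\ge1/2$, and $\|Gv\|^2\le k/8$. Since $1-\rho^2\le2/k$, identity (6) then gives

$$\|PGv\|^2\ge\psi-\frac2k\|Gv\|^2\ge\frac14.\tag{13}$$

Condition on such a final history. The vectors $\hat u$ and $e=(I-\rho\bar W)\hat u-v$ are public, and the residual is

$$(I-\rho W)\hat u-v=e-\rho WP\hat u.$$

All players are aligned and one half is clean. Condition also on the inputs of the other half, and apply Lemma A.2 with $j=2$. This gives $\mathbb E|\langle e,WP\hat u\rangle|^2\le\frac3n\|e\|^2\|P\hat u\|^2$. Except with probability $12/n$, we therefore have $|\langle e,WP\hat u\rangle|\le\frac12\|e\|\,\|P\hat u\|$, and so

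$$\|(I-\rho W)\hat u-v\|^2\ge\tfrac12\big(\|e\|^2+\rho^2\|P\hat u\|^2\big).$$

Finally, $Gv=\hat u-Ge$. By (13), (7) and Cauchy–Schwarz,

$$\tfrac12\le\|P\hat u\|+\sqrt{2k}\,\|e\|\le\sqrt{3k}\,\big(\|e\|^2+\rho^2\|P\hat u\|^2\big)^{1/2}.$$

Thus the squared residual is at least $1/(24k)$, except with probability $1/5+12/n\le1/4$. □

### A.3 Proof of Theorem 3.2

Let $L=2\lceil C_1\ln^2(2d)\rceil$, and choose $C$ so that $N\ge L$. Split the clients into $L$ teams of nearly equal size. Each team contains at least a $1/(2L)$ fraction of them. Clients in a team will hold identical data, so one player can simulate the team. We prove (a) counting only the bits that these $L$ players write.

**Parameters.** For $\kappa<3$, part (a) follows from $B\ge1$. Otherwise set

$$k=\Big\lceil\frac{R+1}\delta\Big\rceil,\qquad n=\Big\lfloor\min\Big\{\frac{d-1}{2L},\ \frac{\kappa}{10^6L^3k^2\ln^2\kappa}\Big\}\Big\rfloor.$$

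It suffices to show $(n+1)^2=\tilde O(B)$. If $n<n_0$ or $k>n^2$, this follows from $B\ge R\ge1$. Assume neither holds, and draw $U_1,\dots,U_L$ as in Theorem 3.1.

**The data.** Use $2nL+1\le d$ real coordinates to represent $(u_0,\dots,u_{L-1},\xi)\in(\mathbb C^n)^L\times\mathbb R$. Define

$$r_i=u_i-U_iu_{i-1}\quad(1\le i<L),\qquad r_L=u_0-\rho U_Lu_{L-1}-\xi v.$$

Each of the $2n$ real coordinates of $r_i/2$ is a linear form $z=\langle a,w\rangle$ with $\|a\|\le1$. Team $i$ holds each such feature twice, with labels $+1$ and $-1$. It also holds the coordinate vector of $\xi$, with label $+1$.

A pair of examples contributes a constant plus $\omega(z)$. For the squared loss $\omega(z)=z^2$, and for the logistic loss $\omega(z)=2\ln\cosh(z/2)$. Both losses have the following properties:

- $\omega(0)=0$ and $\omega(z)\ge\min\{z^2,1\}/5$.
- $\phi(\xi,1)\le1/8$ implies $\xi\ge1/2$.
- $\phi(\xi_0,1)\le1/\kappa$ for some $\xi_0\in[1,\ln\kappa]$.

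Subtract the constants from $f$, so that all remaining terms are nonnegative.

**A near-minimizer solves the system.** Let $u^\circ=(I-\rho W)^{-1}v$. By phase invariance, $\mathbb E\|u^\circ\|^2=1/(1-\rho^2)\le k$. So $\|u^\circ\|^2\le10k$ with probability at least $0.9$.

On that event, compare with the point that has $\xi=\xi_0$, $u_0=\xi_0u^\circ$ and all $r_i=0$. Every $\epsilon$-minimizer satisfies

$$f(w)\le\epsilon+\frac1\kappa+\frac{(10Lk+1)\ln^2\kappa}{2\kappa}\le\frac{8Lk\ln^2\kappa}\kappa.$$

Each term $\omega(z)$, and the term $\phi(\xi,1)$, has weight at least $1/(10Ln)$ in $f$. Hence

$$\sum_z\omega(z)+\phi(\xi,1)\le\frac{80L^2nk\ln^2\kappa}\kappa\le\frac{80}{10^6Lk}.$$

It follows that $\xi\ge1/2$, that every $|z|<1$, and that $\sum_i\|r_i\|^2\le1600/(10^6Lk)$. Telescoping gives

$$(I-\rho W)u_0-\xi v=r_L+\rho\sum_{i<L}U_L\cdots U_{i+1}r_i.$$

So $\hat u=u_0/\xi$ has squared residual at most $4L\sum_i\|r_i\|^2\le1/(100k)$. In particular $\|\hat u\|\le2k$.

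In one more round, the designated client's team writes $\hat u$ to accuracy $1/(100\sqrt k)$, using $O(n\ln n)$ bits. It writes zero if $\hat u$ is undefined or has norm above $2k$. After this rounding the squared residual is still below $1/(24k)$.

The resulting protocol has $R+1\le\delta k$ rounds and succeeds with probability at least $2/3-0.1>1/4$. Fix its randomness so that this remains true. Theorem 3.1 now forces $B+O(n\ln n)>c_1n^2/\ln^3n$. This proves (a).

**From rounds to time.** First, $T\ge D$. Give the designated client a zero feature, and give all others the example $(e_1,y)$ with a common random sign $y$. Then $f(0)-\min f\ge1/64$, while $f(w)\ge f(0)$ whenever $yw_1\le0$. So an $\epsilon$-minimizer reveals $y$, about which the designated client knows nothing before time $D$.

Now group the submissions made during $[(r-1)D,rD)$ into round $r$. They depend only on sums submitted in earlier rounds. At most $T/D$ rounds and $T/K$ averagings can affect the output. Each team can write its partial sum for one averaging in $O(d\ln N)$ bits.

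This gives a blackboard protocol among the teams with $R=\lfloor T/D\rfloor$ and $B=\tilde O(dT/K)$. By (a),

$$\frac{dT}K=\tilde\Omega\Big(\min\Big\{d^2,\ \frac{\kappa^2D^4}{T^4}\Big\}\Big).$$

Hence $T=\tilde\Omega(Kd)$ or $T^5=\tilde\Omega(D^4K\kappa^2/d)$. Together with $T\ge D$, this proves (b). □
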